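# Exact Gaussian Channel Simulation from Vector Quantizers, with Near-Linear-Time Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a randomly rotated dithered quantizer can be made nearly Gaussian. We show that it can be made exactly Gaussian at almost no cost in rate or time. Our results assume unlimited common randomness, exact real arithmetic and a sufficiently large dimension $n$.

Every dithered quantizer yields an exact Gaussian channel simulator whose excess information, measured by conditional entropy, exceeds the quantizer's space-filling loss by at most $\frac12+o(1)$ nats per vector. For every lattice, the simulator uses on average $O(1)$ nearest-point searches and $O(n\log^2 n)$ further operations, not counting entropy coding. A second reduction turns any family of spherical codes, one for each rate, into an exact simulator. It adds $O(\log n)$ bits at any fixed signal-to-noise ratio.

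Both reductions use a random orthogonal matrix that can be applied in time $O(n\log^2n)$, together with a test that the encoder passes with probability $1-1/n$. Given that the test passes, any scheme that rotates, quantizes and rotates back has exactly the law it would have under a Haar rotation.

## I. Introduction

In Gaussian channel simulation, an encoder observes $X\in\mathbb R^n$ and sends a discrete message, from which a decoder produces $Y\sim\mathcal N(X,I_n)$. The task arises in learned compression [2], [3] and in private federated learning [4], where the privacy guarantee is a property of the exact noise law.

The required rate is well understood. With common randomness, $I(X;Y)+O(\log(2+I(X;Y)))$ bits suffice [5], and the one-shot optimum is known to within a constant [6]. The codes behind these results search exponentially many candidates.

Efficient schemes give up rate, generality or exactness. Scalar layered quantization [2], [7] is exact, but its excess information bound is $0.521$ bits per dimension [1]. Ling and Li [8] combine lattices with rejection sampling. Their scheme is exact and within one nat of optimal at high resolution, but its acceptance probability is at most the packing density of the lattice, which is exponentially small. Schemes built on polar and related codes treat binary outputs [9] or discrete inputs [10], or are approximate [11].

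Good vector quantizers, on the other hand, are plentiful, and their errors resemble Gaussian noise [12], [13]. Kobus, Theis and Gündüz [1] observed that after a random rotation, only the length of the error remains to be matched. For the integer lattice they obtained KL divergence $O(1/n)$ with an excess information bound of $0.255$ bits per dimension. They left open which perturbation other lattices need, and what random scaling could add. Their rotation is a dense matrix. Fast substitutes for dense rotations are common in quantization [14], [15], but they change the output law and need their own analysis.

This paper shows that a good quantizer is all that exact simulation needs. For $n$ above an absolute constant, we prove the following.

- **Any dithered quantizer gives an exact simulator** (Theorem 9). The excess information is at most the quantizer's space-filling loss plus $\frac12+o(1)$ nats in total. The expected number of quantizer calls is $O(1)$ for every lattice, and $O(n^{9/8})$ in general.
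- **Any family of spherical codes gives an exact simulator** (Theorem 6). If the codes have redundancy $\Delta$ bits at every rate, the expected message length on input $x$ is at most $\frac n2\log_2(1+\|x\|^2/n)+\Delta+O(\log(n+\|x\|))$ bits. The expected number of encoder calls is at most $2+o(1)$.
- **A Haar rotation can be replaced by a fast one with no change in law** (Theorem 3). This takes expected time $O(n\log^2 n)$. The encoder must know the reconstruction, and it discards a fraction $1/n$ of the rotations.

Rejection over fresh dithers follows [8]. Our coupling adapts the contract-then-coalesce method of Smith [16] and Pillai and Smith [17] to pairs of vectors. Certifying a sample through the reversed chain is an idea of Fill [18], and the use of Bernoulli factories in exact sampling goes back to [19].

**Notation.** Logarithms are natural unless marked. We write $h$ for differential entropy, $h_2$ for binary entropy, and $G\sim\mathcal N(0,I_n)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A *rotation* is any orthogonal matrix, and a *Haar* rotation is a uniformly random one. Real arithmetic, elementary functions and scalar uniform or Gaussian samples cost one operation each. The constant $n_0$ and all implied constants are absolute.

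## II. Dithered Quantization

**Definition 1.** A *dithered quantizer* with cell volume $\Omega$ consists of a random state $U$, a countable codebook $\mathcal C_U\subset\mathbb R^n$ and a rule $q(x,U)\in\mathcal C_U$, such that:

1. the law of the error $V=q(x,U)-x$ does not depend on $x$, and $\mathbf E\|V\|^2<\infty$;
2. $\mathbf E\sum_{y\in\mathcal C_U}g(y)\le\Omega^{-1}\int g$ for every measurable $g\ge0$.

Its *space-filling loss* is
$$\xi=\frac n2\log\frac{2\pi e\,\mathbf E\|V\|^2}{n}-\log\Omega .$$

To obtain an example, take a codebook that is periodic under a lattice and a rule that commutes with the lattice translations. Apply subtractive dither, uniform on a fundamental domain. Then $\Omega$ is the volume per codeword. The rule need not find the nearest codeword.

For a lattice with nearest-point quantization, $V$ is uniform on the Voronoi cell. In that case $\xi/n$ is the excess information per dimension tabulated in [1].

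A *simulator* uses common randomness $\mathcal U$ independent of $X$. The encoder, which may also randomize privately, sends a discrete message $K$, and the decoder computes $Y$ from $(K,\mathcal U)$. The simulator is *exact* if $Y\sim\mathcal N(x,I_n)$ for every input $x$. As in [1], its *excess information* is $H(K\mid\mathcal U)-I(X;Y)$. Our bounds on this quantity hold for every source with $I(X;Y)<\infty$.

## III. Outline of Exact Rotated Dithered Quantization

For a general quantizer we cannot compute the law of $\|V\|$. We therefore match the radius separately for each value of $\|V\|$, using a random scale.

### A. Random scaling

The variable $L=n\log\|G\|$ has density $f(t)\propto\exp(t-\frac12e^{2t/n})$. It is unimodal, and Stirling's formula gives $\max f\le1/\sqrt{\pi n}$.

Put $W=n\log\|V\|$ and fix a window $[a,b]$ with $p=\mathbf P\{W\in[a,b]\}>0$. Define
$$f^*(t)=\max_{w\in[a,b]}f(t+w),\qquad \kappa=\int f^*=1+(b-a)\max f\le1+\frac{b-a}{\sqrt{\pi n}}.\tag{1}$$
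The function $f^*$ is obtained by cutting $f$ at its mode and inserting a flat piece, so the density $f^*/\kappa$ is easy to sample.

### B. Distribution matching

The scheme runs in independent rounds. In each round, the common randomness supplies three independent objects: a Haar rotation $R$, a state $U$, and a scale $S=e^{T/n}$ with $T\sim f^*/\kappa$. The encoder computes
$$Y=SR^\top q(Rx/S,U)=x+SR^\top V\tag{2}$$
and accepts it with probability
$$\mathbf 1\{W\in[a,b]\}\,\frac{f(T+W)}{f^*(T)}.$$
The message consists of the index of the first accepted round and its codeword.

**Proposition 2.** For every $x$, a round is accepted with probability $p/\kappa$. Given acceptance, $W$ has its original law conditioned on $[a,b]$, the sum $T+W$ has density $f$, and $Y\sim\mathcal N(x,I_n)$.

*Proof.* By Definition 1, $V$ is independent of $(R,T)$. For bounded $g$, the substitution $\ell=T+W$ gives
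$$\mathbf E[g(W,T+W);\text{accept}]=\frac1\kappa\,\mathbf E\Big[\mathbf 1\{W\in[a,b]\}\int g(W,\ell)f(\ell)\,d\ell\Big].$$
This proves the claims about acceptance, $W$ and $T+W$. Since $n\log\|Y-x\|=T+W$, the accepted error has the length distribution of $G$. Its direction is uniform and independent of $(V,T)$, because $R$ is Haar. ∎

## IV. Fast Rotation Analysis

We now remove the dense matrix. In the next theorem, $Y'$ is the reconstruction in rotated coordinates, and $\Xi$ is any other data produced by the quantizer, such as its message.

**Theorem 3.** For $n\ge n_0$ there are a random rotation $R$ and a randomized test with the following properties.

1. Sampling $R$, and applying $R$ or $R^\top$ to a vector, take $O(n\log^2n)$ operations.
2. Let $x$ be any unit vector and $z=Rx$. Let $(Y',\Xi)$, with $Y'\in\mathbb R^n$, be drawn from any conditional law given $z$, using no other information about $R$. The test reads $x$, $Y'$ and the factors of $R$, and takes $O(n\log^2n)$ expected operations. It passes with probability exactly $1-1/n$.
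3. Given that it passes, $(z,Y',\Xi,R^\top Y')$ has exactly the law it has when $R$ is Haar.

The matrix is used once in each direction, so we must control it on two vectors. A *frame* is a matrix $F\in\mathbb R^{n\times2}$ with $F^\top F=I_2$. Let $\nu$ be the uniform law on frames. For a set $B$ of rows, the *Gram matrix* of $F$ on $B$ is $F_B^\top F_B$.

### A. The transform

Let $m=\lceil C_0\log n\rceil$, where $C_0$ is a large constant. Split the coordinates into blocks $B_1,\dots,B_J$ with sizes between $m$ and $2m$. The random rotation $A$ applies the following independent steps.

- First come $t=\lceil20\log_2n\rceil$ *layers*. A layer permutes the coordinates uniformly and then applies a Haar rotation to each block.
- Then comes one *sweep*. For $j=1,\dots,J-1$ in order, it applies a Haar rotation to $B_j\cup B_{j+1}$.

A Haar rotation of size $N$ can be sampled and applied in $O(N^2)$ operations as a product of reflections [20]. Hence $A$ costs $O(n\log^2n)$.

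Let $A_1,A_2$ be independent copies of $A$, and let $H_1,H_2$ be reflections in independent uniform hyperplanes. We set
$$R_0=A_2^\top A_1,\qquad R=H_2H_1R_0 .$$

### B. A symmetric coupling

We use one known density [21, Prop. 7.3]. Suppose that an $N\times2$ matrix with nonsingular Gram matrix $P$ is multiplied by a Haar rotation. For $2\le k\le N-3$, its first $k$ rows $Z$ then have density
$$p_P(Z)=c_{N,k}\,\det(P)^{-\frac{N-3}2}\det(P-Z^\top Z)^{\frac{N-k-3}2}\,\mathbf 1\{Z^\top Z\prec P\}.\tag{3}$$

Given the factors of $A$ and two frames, a *leader* and a *follower*, we run the following procedure. The leader moves by the factors of $A$. The follower moves by these rules.

1. **Permutation.** It applies the same permutation.
2. **Block rotation $O$ in a layer.** Let $P$ and $Q$ be the Gram matrices of leader and follower on the block. Write the leader's block as $\Theta_0P^{1/2}$, where $\Theta_0$ has orthonormal columns and is chosen by a fixed rule. Put $\Theta=O\Theta_0$. The leader's block becomes $\Theta P^{1/2}$, and the follower's becomes $\Theta Q^{1/2}$.
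3. **Sweep step $j<J-1$.** Let $P$ and $Q$ be the two Gram matrices on $B_j\cup B_{j+1}$. If either is singular, the procedure fails. Otherwise let $Z$ be the leader's new rows on $B_j$. With probability $\min\{1,p_Q(Z)/p_P(Z)\}$, the follower adopts these rows and keeps the Gram matrix $Q-Z^\top Z$ on $B_{j+1}$, which is all that the next step needs. With the remaining probability, the procedure fails.
4. **Last sweep step.** The earlier rows agree and both total Gram matrices are $I_2$, so $P=Q$. The follower adopts the leader's rows, and the procedure *succeeds*.

One run takes $O(n\log^2n)$ operations.

For frames $F$ and $\Phi$, let $\eta_F(\Phi)$ be the probability of success when $A$ is drawn afresh, the leader starts at $A^\top\Phi$, and the follower starts at $F$. A single run therefore gives a coin with this bias.

**Proposition 4.** Let the leader start at a fixed frame $F$ and the follower at an independent uniform frame. For every bounded $g$,
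$$\mathbf E[g(AF);\text{success}]=\int g\,\eta_F\,d\nu.\tag{4}$$
Moreover, for $n\ge n_0$,
$$\int\eta_F\,d\nu\ge1-\frac1{4n}.\tag{5}$$

*Proof.* Call the uniform frame $F'$. Record $F'$, the permutations, the matrices $\Theta$ and the rows adopted in the sweep. Together with $F$, the record determines all the Gram matrices and the final frame.

Whichever frame leads, each permutation and each $\Theta$ is uniform given the past. In rule 3, the rows $Z$ are drawn and adopted with sub-probability density $\min(p_P,p_Q)$. In rule 4, the rows are uniform among matrices with the common Gram matrix. So the law of the record on the event of success does not depend on which frame leads.

The left side of (4) therefore equals $\mathbf E[g(AF');\text{success}]$ with $F'$ leading. In that experiment, $\Phi=AF'$ is uniform and independent of $A$, and $F'=A^\top\Phi$. This proves (4). The bound (5) is proved in the Appendix. ∎

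### C. A test for a fixed frame

Run the procedure with the factors of $A_1$, with leader $F$ and a private uniform follower. By (4) and the invariance of $\nu$,
$$\mathbf E[g(R_0F);\text{success}]=\int g\,\bar\eta_F\,d\nu,\qquad\bar\eta_F(\Psi)=\mathbf E\,\eta_F(A\Psi).$$
The second factor $A_2$ turns the average bound (5) into a pointwise one. Indeed, applying (4) with leader $\Psi$ gives, for all $F$ and $\Psi$,
$$\bar\eta_F(\Psi)\ge\int\eta_F\,\eta_\Psi\,d\nu\ge\int(\eta_F+\eta_\Psi-1)\,d\nu\ge1-\frac1{2n}.$$

It remains to flatten this density. Let $\epsilon=1-\bar\eta_F(R_0F)$, so that $n\epsilon\le\frac12$. With two fresh copies of $A$, we can toss a coin of bias $\epsilon$.

Huber's Bernoulli factory [22] does the following. Given $C>1$, $\delta\in(0,1)$ and coins of unknown bias $\epsilon\le(1-\delta)/C$, it produces a coin of bias exactly $C\epsilon$, using at most $9.5\,C/\delta$ tosses on average. Thus a coin of bias $n\epsilon$ costs at most $19n$ tosses on average.

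Draw an integer $i\ge0$ with probability $(1-1/n)n^{-i}$, and toss $i$ independent coins of bias $n\epsilon$. All of them show heads with probability
$$(1-1/n)\sum_{i\ge0}\epsilon^i=\frac{1-1/n}{\bar\eta_F(R_0F)}.$$
Since $\mathbf E\,i=1/(n-1)$, this uses $O(1)$ runs of the procedure on average.

The *test for $F$* passes if the first run succeeded and all these coins show heads. Let $\omega$ denote the factors of $R_0$, and let $\tau(F,\omega)$ be the probability of passing given $\omega$. We have shown that, for every frame $F$,
$$\mathbf E[\tau(F,\omega)\,g(R_0F)]=(1-1/n)\int g\,d\nu.\tag{6}$$

### D. Proof of Theorem 3

Let $w=R_0x$, so that $z=H_2H_1w$. By a fixed rule, choose a unit vector $v_0\perp z$ with $Y'\in\operatorname{span}(z,v_0)$. Put
$$v=H_1H_2v_0,\qquad u=R_0^\top v .$$
Then $v\perp w$ and $u\perp x$. The test of the theorem is the test for the frame $(x,u)$. This frame depends on $R_0$, so (6) does not apply directly. The two reflections resolve this.

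*Step 1: given $w$, the vector $v$ has a density.* For distinct unit vectors $y,y'$, let $H_{y,y'}$ be the reflection that exchanges them. Put $z_1=H_1w$. Reflecting a unit vector in a uniform hyperplane gives a point with a density on the sphere, so $(z_1,z)$ has a joint density. Hence $z\ne w$ almost surely, and $z_1$ has a density given $(z,v_0)$. Also,
$$v=H_{w,z_1}H_{z_1,z}v_0 .$$
This is a real-analytic function of $z_1$ on the sphere with $w$ and $z$ removed, which is connected. Its values lie in the unit sphere of $w^\perp$.

The function attains every such value $v$ other than $v_1=H_{z,w}v_0$. To see this, note that $M=H_{v_1,v}H_{z,w}$ sends $(z,v_0)$ to $(w,v)$, and that it is a rotation of a two-dimensional plane. Choose a reflection $H$ with normal in that plane such that $z_1=Hz\notin\{z,w\}$. Then $MH$ is a reflection sending $z_1$ to $w$, so $M=H_{w,z_1}H_{z_1,z}$.

By Sard's theorem, the differential is surjective somewhere. By analyticity, it is surjective almost everywhere. So $v$ has a density $\psi(v\mid w)$ with respect to the uniform law on the unit sphere of $w^\perp$.

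*Step 2: change of variables.* Given $\omega$, the vector $v$ has density $\psi(\cdot\mid R_0x)$. The map $R_0^\top$ carries the uniform law on the unit sphere of $w^\perp$ to the uniform law $du$ on the unit sphere of $x^\perp$. By Fubini's theorem and (6), for $g\ge0$,
$$\begin{aligned}\mathbf E[g(u,w,v);\text{pass}]&=\int\mathbf E\big[\tau((x,u),\omega)\,\psi(R_0u\mid R_0x)\,g(u,R_0x,R_0u)\big]\,du\\&=(1-1/n)\iint\psi(v\mid w)\,g(u,w,v)\,d\nu(w,v)\,du .\end{aligned}$$
The same computation shows that the double integral equals $\mathbf E\,g(u,w,v)$ when $R_0$ is Haar. So the test passes with probability $1-1/n$, and given that it passes, $(u,w,v)$ has its Haar law.

Given $(w,v)$, the tuple $(z,v_0,Y',\Xi)$ is independent of $\omega$ and of the test. Its conditional law is the same in both experiments. Finally,
$$R^\top Y'=\langle Y',z\rangle x+\langle Y',v_0\rangle u,$$
and $R$ is Haar whenever $R_0$ is. ∎

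To use Theorem 3 in Section III, write the input as $\|x\|\hat x$ with $\hat x$ a unit vector, chosen arbitrarily if $x=0$. Take $Y'=Sq(Rx/S,U)$, and let $\Xi$ contain $T$, $V$ and the acceptance decision. A round now counts as accepted only if the rotation test also passes. Proposition 2 then holds with acceptance probability
$$\alpha=(1-1/n)\,p/\kappa.\tag{7}$$

## V. Other Codes

Finite-rate source codes need not be dithered, and rescaling them does not change their rate. We give a second reduction for them, which counts actual message bits.

Let $\operatorname{cap}(\varphi)$ be the fraction of the unit sphere within angle $\varphi$ of a point.

**Definition 5.** A *family of spherical codes with redundancy $\Delta$* has, for each integer $k\ge1$, a codebook of at most $2^{k+\Delta}$ unit vectors and an encoder $q_k$. For a uniform unit vector $z$, we require
$$\mathbf P\{\operatorname{cap}(\angle(z,q_k(z)))\le2^{-k}\}\ge\tfrac12 .$$

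The union bound forces $\Delta\ge-1$. Random codebooks with exhaustive search achieve $\Delta=0$. Thus $\Delta$ measures what the family loses against an ideal lossy code.

**Theorem 6.** Let $n\ge n_0$. Any such family yields an exact simulator with a prefix-free message whose expected length, for every input $x$, is at most
$$\frac n2\log_2\Big(1+\frac{\|x\|^2}n\Big)+\Delta+O(\log(n+\|x\|))\quad\text{bits}.$$
On average it makes at most $2n/(n-1)$ calls to the encoders. Apart from these calls, one codeword lookup at the decoder, and writing and reading the message, it uses $O(n\log^2n)$ expected operations.

For $X\sim\mathcal N(0,\rho I_n)$, Jensen's inequality bounds the mean length by $I(X;Y)+\Delta+O(\log(n+n\rho))$ bits. The scheme does not need to know $\rho$.

*Proof.* Let $\sigma^2=1-1/n$. The encoder privately draws a sample of $\mathcal N(x,\sigma^2I_n)$. It keeps only the norm $r$ and the angle $\varphi$ between the sample and $\hat x$. It sets
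$$\varphi_0=\min(\varphi,\pi-\varphi),\qquad k=\Big\lceil\log_2\frac{2n}{\sin^{n-1}\varphi}\Big\rceil .$$
A cap has at least the area of its base disc, and the unit ball lies in a cylinder of height two. Hence
$$\operatorname{cap}(\varphi_0)\ge\frac{\sin^{n-1}\varphi}{2n}\ge2^{-k}.$$

With $r$, $\varphi$ and $k$ fixed, the encoder repeats the following round.

1. Compute $z=R\hat x$ and $c=q_k(z)$. Abandon the round if $\angle(z,c)>\varphi_0$.
2. Let $E$ be a plane through the origin and $c$, determined from $c$ by a fixed rule. Its unit circle contains $c$ and $-c$, so it contains a point at angle exactly $\varphi$ from $z$. Scale that point to a vector $y_1$ of norm $r$.
3. Send the two coordinates of $y_1$, in an orthonormal basis of $E$, through the scalar layered quantizer [2]. This is subtractive dithering with common random step $2\sqrt{\Gamma/n}$, where $\Gamma\sim\chi^2_3$, drawn independently for each coordinate. Its error is exactly $\mathcal N(0,1/n)$ and independent of its input.
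4. On $E^\perp$, add Gaussian noise of variance $1/n$ from the common randomness. The result is $Y'=y_1+G/\sqrt n$, with $G$ independent of $(R,y_1)$.
5. Accept if the test of Theorem 3 passes. The decoder outputs $Y=R^\top Y'$.

*Exactness.* By Theorem 3, we may compute the law of an accepted round as if $R$ were Haar. In particular, each round is accepted with probability at least $(1-1/n)/2$.

Multiplying $R$ on the right by a rotation that fixes $\hat x$ changes neither its law nor $z$. So, given $(r,\varphi)$, the accepted vector $R^\top y_1$ is uniform among the vectors with norm $r$ and angle $\varphi$ from $\hat x$. Therefore $R^\top y_1\sim\mathcal N(x,\sigma^2I_n)$, and $Y\sim\mathcal N(x,I_n)$.

*Length.* The round index, in unary, takes $O(1)$ bits on average. The level $k$ takes $O(\log k)$ bits, and the codeword takes $\lceil k+\Delta\rceil$ bits.

Each integer in step 3 has magnitude at most $1+r\sqrt{n/\Gamma}$. Since $\mathbf E\,r\le\|x\|+\sqrt n$ and $\mathbf E\,\Gamma^{-1/2}\le1$, an Elias code uses $O(\log(n+\|x\|))$ bits on average for both.

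Finally, $1/\sin^2\varphi$ is distributed as $1+(\|x\|/\sigma+G_1)^2/\chi^2_{n-1}$, with independent numerator and denominator. Thus
$$\mathbf E\frac1{\sin^2\varphi}=1+\frac{\|x\|^2/\sigma^2+1}{n-3}\le\Big(1+\frac{\|x\|^2}n\Big)\frac{n^2}{(n-1)(n-3)}.$$
Jensen's inequality gives $\mathbf E\,k\le\frac n2\log_2(1+\|x\|^2/n)+O(\log n)$, and then $\mathbf E\log k=O(\log(n+\|x\|))$. ∎

## VI. Excess Information Analysis

We return to dithered quantizers, where the logarithmic overhead can be removed. The running times in this section exclude the entropy coder.

**Proposition 7.** The simulator of Section III, with acceptance probability $\alpha$, has excess information at most
$$\frac n2\log\frac{2\pi e}n-\log\Omega+\mathbf E\big[W\mid W\in[a,b]\big]+\frac12+\frac1{6n}+\frac{h_2(\alpha)}\alpha.\tag{8}$$
This holds for every $n\ge2$ with Haar rotations, where $\alpha=p/\kappa$. It holds for $n\ge n_0$ with fast rotations, where $\alpha$ is given by (7).

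*Proof.* Let $f_Y$ be the density of $Y$. To a point $y\in S_iR_i^\top\mathcal C_{U_i}$ of round $i$, assign the weight
$$\mu(i,y)=\alpha(1-\alpha)^{i-1}\,\Omega\,S_i^n\,f_Y(y).$$
By Definition 1, the weights have expected sum at most one. The inequality $\log s\le s-1$ gives
$$\mathbf E\log\frac{\mu(K)}{\mathbf P(K\mid\mathcal U)}\le0 .$$
The round index is geometric, with entropy $h_2(\alpha)/\alpha$. Therefore
$$H(K\mid\mathcal U)\le\frac{h_2(\alpha)}\alpha-\log\Omega-\mathbf E[T\mid\text{accept}]+h(Y).$$
Here $h(Y)=I(X;Y)+\frac n2\log(2\pi e)$. Proposition 2 gives
$$\mathbf E[T\mid\text{accept}]=\mathbf EL-\mathbf E[W\mid W\in[a,b]].$$
The digamma function at $s>0$ is at least $\log s-\frac1{2s}-\frac1{12s^2}$. Hence $\mathbf EL\ge\frac n2\log n-\frac12-\frac1{6n}$, which proves (8). ∎

**Corollary 8.** Let $n\ge n_0$. If a dithered quantizer satisfies $\mathbf P\{\|V\|\le r\}\ge p>0$, it yields an exact simulator with $O(1/p)$ expected rounds and excess information at most
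$$\frac n2\log\frac{2\pi er^2}n-\log\Omega+\log\frac np+O(1).$$

*Proof.* Enlarge the codebook by the shifts $jre_1/n$ for $j=0,\dots,2n$, where $e_1$ is the first basis vector. This divides the cell volume by $2n+1$.

When $\|V\|\le r$, use the first shift that makes the error at least $r(1-1/n)$ in norm. Such a shift exists, and the new error has norm at most $r$. Otherwise use no shift. The new error is a function of $V$, so this is again a dithered quantizer.

Apply Proposition 7 with the window of radii $[r(1-1/n),r]$. Here $b-a\le2$, and $h_2(\alpha)/\alpha\le\log(e/\alpha)$. ∎

In particular, any quantizer can be simulated from at its median error with $O(1)$ calls. The next theorem gives the sharper bound in terms of mean squared error.

**Theorem 9.** Let $n\ge n_0$. Every dithered quantizer with space-filling loss $\xi$ yields an exact simulator that satisfies, for every source,
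$$H(K\mid\mathcal U)\le I(X;Y)+\xi+\frac12+O(n^{-1/8}\log n).$$
Each round makes one quantizer call and $O(n\log^2n)$ further operations on average. The expected number of rounds is $O(n^{9/8})$. It is $O(1)$ if $V$ is uniform on a convex body, and in particular for every lattice with nearest-point quantization.

*Proof.* Let $d=\mathbf E\|V\|^2$ and $N=\frac n2(\|V\|^2/d-1)$. Write $N_+$ and $N_-$ for the positive and negative parts of $N$. Then $\mathbf EN=0$, $N_-\le n/2$, and
$$W-\frac n2\log d=\frac n2\log\Big(1+\frac{2N}n\Big)\le N.\tag{9}$$

*Case 1: $\mathbf E[N_-;N_->n^{1/4}]\le n^{-1/8}$.* Use the window $-n^{1/4}\le N\le n^{3/8}$.

Since $\mathbf EN_+=\mathbf EN_-\le n^{1/4}+1$, Markov's inequality gives $p=1-O(n^{-1/8})$. The window has $b-a=O(n^{3/8})$, so (1) and (7) give $\alpha=1-O(n^{-1/8})$. Hence $h_2(\alpha)/\alpha=O(n^{-1/8}\log n)$.

Because $\mathbf EN=0$, we also have $\mathbf E[N;\text{window}]\le n^{-1/8}$. The bound follows from (8) and (9), with $1+o(1)$ expected rounds.

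*Case 2: $\mathbf E[N_-;N_->n^{1/4}]>n^{-1/8}$.* Now small errors are frequent enough to be worth waiting for. Put $\lambda=4\log n\le n^{1/4}$ and $r^2=d(1-2\lambda/n)$. Since $N_-\le n/2$,
$$p=\mathbf P\{\|V\|\le r\}=\mathbf P\{N\le-\lambda\}\ge2n^{-9/8}.$$
Corollary 8 gives $O(n^{9/8})$ expected rounds and excess information at most
$$\xi-4\log n+\tfrac{17}8\log n+O(1)\le\xi .$$

It remains to bound the number of rounds in Case 2 when $V$ is uniform on a convex body. Bourgain [23] proved that there is an absolute constant $\beta$ such that every polynomial of degree at most two, under the uniform law on any convex body, has $L^2$ norm at most $\beta$ times its $L^1$ norm.

Applied to $N$, this gives $\mathbf EN_-\ge(\mathbf EN^2)^{1/2}/(2\beta)$. In Case 2 we have $\mathbf EN^2\ge n^{1/8}$, so $\mathbf EN_-\ge2\lambda$ for $n\ge n_0$. The Paley–Zygmund inequality then gives
$$p\ge\mathbf P\{N_-\ge\tfrac12\mathbf EN_-\}\ge\frac{(\mathbf EN_-)^2}{4\,\mathbf EN^2}\ge\frac1{16\beta^2}.\qquad∎$$

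A product of copies of a fixed lattice is a lattice with the same loss per dimension, and it has a linear-time quantizer. So every rate tabulated in [1] for approximate simulation is attained exactly, up to $O(1/n)$ per dimension, in expected time $O(n\log^2n)$. These rates include $0.255$ bits per dimension for the integer lattice, $0.146$ for $E_8$, and about $0.084$ for the Leech lattice.

## VII. Conclusion

Random scaling and one acceptance step make rotated dithered quantization exact for every lattice. The cost over the lattice's own loss is at most $\frac12+o(1)$ nats per vector. A second reduction covers finite-rate spherical codes, and neither reduction needs a dense rotation. Improvements to either kind of quantizer therefore carry over directly to exact Gaussian channel simulation.

We have not optimized the constants, and the threshold $n_0$ from our proofs is large. Propositions 2 and 7, with Haar rotations, apply in every dimension $n\ge2$. We have not shown that the half nat is necessary. We also do not know whether a fast rotation can reproduce the Haar law without a test at the encoder.

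## Appendix

We prove (5). By the symmetry established in Proposition 4, we may let the uniform frame $F'$ lead. It is then uniform at every step. Throughout this appendix, $Q$ denotes a Gram matrix of this uniform chain, and $P$ denotes the corresponding Gram matrix of the chain started at $F$.

**Good Gram matrices.** Call the Gram matrix $Q$ on a row set $B$ *good* if
$$\Big\|Q-\frac{|B|}nI_2\Big\|\le\frac{|B|}{2n}.$$
For a unit vector $y\in\mathbb R^2$, the number $y^\top Qy$ is the squared norm of $|B|$ coordinates of a uniform unit vector. It differs from $|B|/n$ by more than $|B|/(4n)$ with probability at most $2e^{-c|B|}$, for an absolute $c>0$ [24].

A $\frac14$-net of the unit circle now shows that $Q$ is good except with probability $O(e^{-cm})$. This is at most $n^{-5}$ if $C_0$ is large. The procedure uses at most $n^2$ Gram matrices, so all of them are good except with probability $n^{-3}$.

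**A matrix inequality.** If $Q$ is good and $P\succeq0$, then
$$\|P^{1/2}-Q^{1/2}\|\,\big(\|P^{1/2}\|+\|Q^{1/2}\|\big)\le5\|P-Q\|.\tag{10}$$
To prove this, let $E=P^{1/2}-Q^{1/2}$ and $s=\|E\|$. Let $y$ be a unit eigenvector of $E$ with eigenvalue $\pm s$. Since $P-Q=P^{1/2}E+EQ^{1/2}$,
$$\|P-Q\|\ge s\,y^\top(P^{1/2}+Q^{1/2})y\ge s\max\{s,\lambda_{\min}(Q^{1/2})\}.$$
The left side of (10) is at most $s^2+2s\|Q^{1/2}\|$. Goodness gives $\|Q^{1/2}\|\le2\lambda_{\min}(Q^{1/2})$, and (10) follows.

**The layers contract.** Let $f_i,f_i'\in\mathbb R^2$ be the current rows of the two frames. Define
$$D_i=f_if_i^\top-f_i'f_i'^\top,\qquad\Lambda=\sum_i\|D_i\|_F^2 .$$
Then $\sum_iD_i=0$. Each row has norm at most one, and the squared row norms of a frame sum to two, so $\Lambda\le8$.

Let $\theta$ be the probability that a uniform permutation puts two given rows in the same block. After the permutation, the block Gram matrices satisfy, conditionally on the past,
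$$\mathbf E\sum_j\|P_j-Q_j\|_F^2=\Lambda+\theta\sum_{i\ne l}\langle D_i,D_l\rangle=(1-\theta)\Lambda.\tag{11}$$

After the rotation of a block $B$, the rows are $P^{1/2}\vartheta_i$ and $Q^{1/2}\vartheta_i$, where the $\vartheta_i$ are the rows of $\Theta$. For any vectors $y,y'$,
$$\|yy^\top-y'y'^\top\|_F\le\|y-y'\|(\|y\|+\|y'\|).$$
If $Q$ is good, this and (10) give $\|D_i\|_F\le5\|\vartheta_i\|^2\|P-Q\|$. Moreover,
$$\mathbf E\sum_{i\in B}\|\vartheta_i\|^4=\frac8{|B|+2}\le\frac8m .$$

Let $\Lambda_s$ be the value of $\Lambda$ after $s$ layers. Let $\mathcal G_s$ be the event that all the matrices $Q$ used in those layers are good. Combining the last bounds with (11),
$$\mathbf E[\Lambda_s;\mathcal G_s]\le\frac{200}m\,\mathbf E[\Lambda_{s-1};\mathcal G_{s-1}].$$
For $m\ge400$, this gives $\mathbf E[\Lambda_t;\mathcal G_t]\le8n^{-20}$. By Markov's inequality, $\mathbf P\{\mathcal G_t,\ \Lambda_t>n^{-17}\}\le8n^{-3}$. When $\Lambda_t\le n^{-17}$, the Cauchy–Schwarz inequality gives
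$$\sum_i\|D_i\|_F\le n^{-8}.\tag{12}$$

**The sweep succeeds.** Suppose that (12) holds, that the procedure has reached sweep step $j<J-1$, and that the current $Q$ is good.

The finished rows of the two frames agree, and both total Gram matrices equal $I_2$. So $P-Q$ is minus the sum of the $D_i$ over the blocks after $B_{j+1}$, which the sweep has not touched. Hence $\|P-Q\|\le n^{-8}$. Since $Q\succeq I_2/n$,
$$(1-\delta)Q\preceq P\preceq(1+\delta)Q,\qquad\delta=n^{-7}.$$
In particular, both matrices are nonsingular.

Put $Q_0=(1-\delta)Q$ and $N_j=|B_j|+|B_{j+1}|$. In (3), the second determinant and the indicator are nondecreasing in the Gram matrix. Comparing the first determinants therefore gives
$$\min(p_P,p_Q)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^{N_j-3}p_{Q_0}\ge(1-2N_j\delta)\,p_{Q_0}.$$
So this step fails with conditional probability at most $2N_j\delta$. These bounds sum to at most $4n\delta$.

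The total probability of failure is at most $n^{-3}+8n^{-3}+4n^{-6}$, which is less than $1/(4n)$ for $n\ge n_0$. This proves (5). ∎
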